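# TOEPLITZ SYSTEMS THAT CIRCULANTS PRECONDITION FOR GMRES AND LSQR BUT NOT FOR MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing the rows of a real Toeplitz matrix makes it symmetric. Pestana and Wathen showed that the reordered system can then be solved by MINRES, with the absolute value of a circulant as preconditioner. We show that this approach can lose a factor proportional to the dimension against both GMRES and LSQR, and that a better choice of circulant cannot always recover the loss.

For each even $n\ge6$ and each $\eta\in(0,1)$ we construct a Toeplitz matrix and a circulant of order $n$ for which, in exact arithmetic, GMRES terminates in two steps and LSQR reaches tolerance $\eta$ in four. Yet for every symmetric positive definite circulant there is a right-hand side on which the relative MINRES residual stays at least $1-\eta$ for $\lfloor n/4\rfloor$ steps. This matrix is very ill conditioned. For the absolute value preconditioner alone we obtain $n/2-2$ steps of stagnation with a condition number polynomial in $n/\eta$. A third example uses a Strang preconditioner of condition number below 3, and stagnates for a number of steps logarithmic in the condition number of the Toeplitz matrix.

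**Key words.** Toeplitz matrix, circulant preconditioner, MINRES, LSQR, stagnation, lower bound

**AMS subject classifications.** 65F08, 65F10, 15B05

**1. Introduction.** Suppose that we are given a system

$$Ax=b \tag{1.1}$$

with a nonsingular Toeplitz matrix $A\in\mathbb R^{n\times n}$, together with a circulant preconditioner $C$. The traditional solvers are GMRES [19] and the normal equations method LSQR [16]. Pestana and Wathen [18] proposed a third. If $Y$ is the exchange matrix, then $YA$ is symmetric, so MINRES [15] applies to

$$YAx=Yb \tag{1.2}$$

with the symmetric positive definite (SPD) circulant $|C|=(C^TC)^{1/2}$ as preconditioner.

They proved that if $C^{-1}A$ differs from the identity by terms of low rank and small norm, then the eigenvalues of $|C|^{-1}YA$ cluster at $\pm1$. They also located these eigenvalues when the singular values of $C^{-1}A$ cluster at 1. In their experiments MINRES was always cheaper than LSQR. They suggested that a well-conditioned circulant which succeeds for the normal equations will succeed for MINRES [18, Section 4].

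Later work has determined the asymptotic spectrum of $YA$, with and without preconditioning, when $A$ comes from a generating function [2, 5, 12]. Toeplitz preconditioners for (1.2) have also been developed [17]. The known negative results concern other situations. Circulants have inherent limitations for multilevel Toeplitz matrices [14, 20]. A good preconditioner for a matrix may be poor for its normal equations [3, 10, 22]. Nachtigal, Reddy and Trefethen [13] gave unpreconditioned examples on which GMRES is far faster than the normal equations, and others on which it is far slower. General constructions such as that of [6] use freedom that a Toeplitz matrix does not have, a point examined recently by Chen and Soodhalter [4]. We know of no earlier example in which a circulant succeeds for both traditional solvers and fails for (1.2).

This leaves a natural question. If GMRES and LSQR both converge quickly with $C$, must MINRES converge quickly with $|C|$, or at least with some SPD circulant? We show that the answer to both versions is no. Table 1.1 summarizes the three examples, of which Theorem 8 is the main one.

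TABLE 1.1. *Step counts for a fixed $\eta\in(0,1)$. GMRES with $C$ terminates in two steps in every case. The order $n$ is even, and divisible by 6 in the last row.*

| Theorem | LSQR with $C$ | MINRES preconditioner | Steps of stagnation | $\kappa(A)$ |
|---|---|---|---|---|
| 5 | tolerance $\eta$ in 4 | $\lvert C\rvert$ | $n/2-2$ | $n^{O(1)}$ |
| 8 | tolerance $\eta$ in 4 | every SPD circulant | $\lfloor n/4\rfloor$ | $e^{O(n^2)}$ |
| 9 | terminates in 3 | $\lvert C\rvert$, with $C$ Strang's and $\kappa(C)<3$ | any given $k\le(n-6)/12$ | $e^{O(k)}$ |

All statements concern exact arithmetic. The upper bounds hold for every right-hand side, and the lower bounds for a right-hand side that depends on the preconditioner. The matrices depend on $n$ and $\eta$, and are not built from one fixed generating function.

The examples do not contradict the propositions of [18], because the number of outliers grows with the length of the stagnation. They show that the hypothesis of a single cluster in those propositions cannot be replaced by fast convergence of the other two methods.

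**2. Preliminaries.** Let $Y=Y_n$ be the exchange matrix and $Z$ the cyclic down shift of order $n$. The circulants are the matrices that commute with $Z$, and every Toeplitz matrix $B$ satisfies $YB=B^TY$. We write $\kappa$ for the 2-norm condition number. The set of real polynomials $q$ of degree at most $k$ with $q(0)=1$ is denoted by $\mathcal Q_k$. All iterations start from zero, and $r_k=b-Ax_k$.

Right-preconditioned LSQR minimizes $\|r_k\|_2=\|q(MM^T)b\|_2$ over $q\in\mathcal Q_k$, where $M=AC^{-1}$. Left-preconditioned LSQR minimizes $\|C^{-1}r_k\|_2=\|q(MM^T)C^{-1}b\|_2$, where now $M=C^{-1}A$. These two matrices have the same singular values, since $AC^{-1}=Y(C^{-1}A)^TY$.

For $\rho\ge0$ put

$$s(\rho)=\tfrac12\bigl(\rho+\sqrt{\rho^2+4}\bigr),\qquad\text{so that}\qquad s(\rho)-1/s(\rho)=\rho .$$

Note that $\rho\le s(\rho)\le\rho+1$, that $s'\ge\frac12$, and that $s(\rho)/\rho$ is decreasing.

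LEMMA 1. *Let $C^{-1}A=I+R$, where $R^2=0$ and $R$ has nonzero singular values $\rho_1,\dots,\rho_\ell$. Then GMRES, preconditioned on either side, terminates in at most two steps. The singular values of $I+R$ are the numbers $s(\rho_j)^{\pm1}$, together with $n-2\ell$ ones.*

*Proof.* The polynomial $(1-x)^2$ annihilates $C^{-1}A$ and $AC^{-1}$. Since the range of $R$ lies in its kernel, the left and right singular vectors belonging to the $\rho_j$ together form an orthonormal set. Hence $I+R$ is orthogonally similar to the direct sum of an identity and the blocks $\left[\begin{smallmatrix}1&0\\ \rho_j&1\end{smallmatrix}\right]$. ∎

When MINRES is applied to (1.2) with an SPD preconditioner $P$, its residuals have the form

$$r_k=q(AP^{-1}Y)\,b,\qquad q\in\mathcal Q_k. \tag{2.1}$$

We say that MINRES with $P$ *$\eta$-stagnates for $k$ steps* if, for each inner product norm on $\mathbb R^n$, there is a $b\ne0$ such that every vector (2.1) has norm at least $(1-\eta)\|b\|$. This covers both the norm that MINRES minimizes and the Euclidean norm used in stopping tests.

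Our lower bounds use Lagrange interpolation at the origin, which is standard for normal matrices [11]. To handle an arbitrary inner product we add the choice of signs from Bang's solution of the plank problem [1].

LEMMA 2. *Let $\lambda_0,\dots,\lambda_k$ be distinct eigenvalues of $P^{-1}YA$, and put*

$$L_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad \Sigma=\sum_{j=0}^k|L_j|^{1/2}.$$

*If $\Sigma^{-2}\ge1-\eta$, and in particular if $\Sigma\le1+\eta/2$, then MINRES with $P$ $\eta$-stagnates for $k$ steps.*

*Proof.* The $\lambda_j$ are real and nonzero, and they are also eigenvalues of $AP^{-1}Y$. Let $u_j$ be corresponding real unit eigenvectors of the adjoint of this matrix in the given inner product.

Put $a_j=|L_j|^{1/2}$, and choose the signs of the $u_j$ to maximize the norm of $b=\sum a_ju_j$. Then $\|b\|\le\Sigma$, and the inequality $\|b-2a_ju_j\|\le\|b\|$ gives $\langle b,u_j\rangle\ge a_j$.

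If $r$ has the form (2.1), then $\langle r,u_j\rangle=q(\lambda_j)\langle b,u_j\rangle$. Therefore

$$1=q(0)=\sum_jL_jq(\lambda_j)\le\|r\|\sum_j\frac{a_j^2}{|\langle b,u_j\rangle|}\le\Sigma\,\|r\|, \tag{2.2}$$

and so $\|r\|\ge\Sigma^{-2}\|b\|$. ∎

REMARK 1. A weaker bound holds for random right-hand sides. Let $b$ be uniform on the Euclidean unit sphere, with $n\ge3$. The density of $u_j^Tb$ is at most $\sqrt n/2$. Hence, with probability at least $1-\delta$, we have $|u_j^Tb|\ge\delta a_j/(\Sigma\sqrt n)$ for all $j$. The first inequality in (2.2) then gives $\|r_k\|_2\ge(1-\eta)\delta/\sqrt n$. This applies to each fixed preconditioner in all three theorems below.

**3. A family of Toeplitz matrices.** Let $n=2\ell\ge6$ and $\eta\in(0,1)$. Let $T$ be a real symmetric circulant of order $\ell$ whose eigenvalues are at least 1. Let $S$ be the strictly upper triangular part of $T$ minus its strictly lower triangular part, so that $S^T=-S$. Put

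$$\phi=\|T\|_F,\qquad \epsilon=\frac{\sqrt\eta}{1300\,\phi^6},\qquad K=\frac1{\sqrt2}\begin{bmatrix}I&I\\ I&-I\end{bmatrix},\qquad W=\begin{bmatrix}0&0\\ T&0\end{bmatrix},$$

and define

$$Q=K\begin{bmatrix}\epsilon T&0\\0&I+\epsilon S\end{bmatrix}K,\qquad C=Q^{-2},\qquad A=Q^{-1}(I+W)Q^{-1}. \tag{3.1}$$

The matrix $I+W$ is orthogonally similar to a direct sum of $2\times2$ triangular blocks, like one of the examples in [13]. The factor $Q$ does two things. It produces Toeplitz structure, and it collects the singular values into two tight clusters, whatever $T$ may be. The first property is a displacement calculation [9] of the kind used for Bezoutians [7].

LEMMA 3. *The matrices $Q$ and $C$ are nonsingular real circulants, and $A$ is a nonsingular real Toeplitz matrix.*

*Proof.* We have $KZK=\operatorname{diag}(Z_+,Z_-)$. Here $Z_+$ is the cyclic down shift of order $\ell$, and $Z_-=Z_+-2E$ with $E=e_1e_\ell^T$.

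If $T=\sum_{i=0}^{\ell-1}t_iZ_+^i$, then $S=-\sum_{i=1}^{\ell-1}t_iZ_-^i$. Consequently

$$D=K\operatorname{diag}(0,I)K\qquad\text{and}\qquad F=K\operatorname{diag}(T,S)K$$

commute with $Z$, and $Q=D+\epsilon F$ is circulant. It is nonsingular because $T$ is nonsingular and $S$ is skew-symmetric. Thus $C$ and $A$ are nonsingular too.

Let $E_n=e_1e_n^T$. Since

$$KWK=\frac12\begin{bmatrix}T&T\\-T&-T\end{bmatrix},\qquad KE_nK=\frac12\begin{bmatrix}E&-E\\E&-E\end{bmatrix},$$

block multiplication gives

$$K(ZW-WZ)K=\begin{bmatrix}0&TE\\ET&ET-TE\end{bmatrix},\qquad 2K(DE_nF-FE_nD)K=\begin{bmatrix}0&TE\\ET&SE-ES\end{bmatrix}.$$

The matrix $T+S$ is upper triangular with constant diagonal, so it commutes with $E$. The two right-hand sides are therefore equal.

Replacing $D$ by $Q=D+\epsilon F$ does not change $DE_nF-FE_nD$. Hence $X=Q^{-1}WQ^{-1}$ satisfies

$$ZX-XZ=2\,(E_nFQ^{-1}-Q^{-1}FE_n).$$

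The right-hand side vanishes outside the first row and the last column. This says that $X_{i-1,j}=X_{i,j+1}$ for $i\ge2$ and $j\le n-1$. So $X$ is Toeplitz, and so is $A=C+X$. ∎

PROPOSITION 4. *For the pair (3.1) and every $b$, the following hold.*

*(i) GMRES with preconditioner $C$ terminates in at most two steps.*

*(ii) Right-preconditioned LSQR gives $\|r_4\|_2\le\eta\|b\|_2$. Left-preconditioned LSQR gives $\|C^{-1}r_4\|_2\le\eta\|C^{-1}b\|_2$ and $\|r_8\|_2\le\eta\|b\|_2$.*

*(iii) $\kappa(C)\le2/\epsilon^2$ and $\kappa(A)\le8\phi^2/\epsilon^2$.*

*Proof.* We have $C^{-1}A=I+R$ with $R=QWQ^{-1}$ and $R^2=0$, which gives (i).

Since $\|T\|_2,\|S\|_2\le\phi$, we have $\|Q\|_2\le\sqrt2$ and $\|Q^{-1}\|_2\le1/\epsilon$. Also $\kappa(I+W)=s(\|T\|_2)^2\le4\phi^2$. This gives (iii).

For (ii), write

$$KRK=\frac1{2\epsilon}\begin{bmatrix}\epsilon T\\-(I+\epsilon S)\end{bmatrix}\begin{bmatrix}I&\ \epsilon T(I+\epsilon S)^{-1}\end{bmatrix}.$$

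The $\ell\times\ell$ Gram matrices of the two factors are

$$I+\epsilon^2(T^2+S^TS)\qquad\text{and}\qquad I+\epsilon^2T(I+\epsilon^2S^TS)^{-1}T.$$

Their eigenvalues lie in $[1,1+\delta]$, where $\delta=2\epsilon^2\phi^2\le1$. Thus $R$ has $\ell$ nonzero singular values, all in $\frac1{2\epsilon}[1,1+\delta]$.

Let $\sigma=s(1/(2\epsilon))$, so that $1\le\sigma\le1/\epsilon$. By Lemma 1, the singular values of $C^{-1}A$ are $\sigma_j^{\pm1}$ with $\sigma\le\sigma_j\le(1+\delta)\sigma$. The polynomial $q(x)=(1-\sigma^2x)(1-x/\sigma^2)^3$ satisfies

$$|q(\sigma_j^{-2})|\le2\delta,\qquad |q(\sigma_j^2)|\le4\sigma^4(3\delta)^3.$$

Both bounds are at most $864\epsilon^2\phi^6\le\eta$, which proves the two statements about $r_4$. Using $q^2$ in the left-preconditioned method gives

$$\|r_8\|_2/\|b\|_2\le\kappa(C)\,(864\epsilon^2\phi^6)^2\le2\cdot864^2\epsilon^2\phi^{12}\le\eta. \qquad∎$$

MINRES gains nothing from $Q$. Indeed $Q^T(YA)Q=Y(I+W)$, so for any SPD circulant $P$,

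$$P^{-1}YA\ \text{ is similar to }\ \widetilde P^{-1}Y(I+W),\qquad \widetilde P=Q^TPQ, \tag{3.2}$$

and $\widetilde P$ is again an SPD circulant.

**4. MINRES with the absolute value preconditioner.** For $P=|C|=(Q^TQ)^{-1}$ we have $\widetilde P=I$. Conjugation by $\operatorname{diag}(I,Y_\ell)$ takes $Y(I+W)$ to

$$\begin{bmatrix}Y_\ell T&I\\ I&0\end{bmatrix}.$$

Its eigenvalues are the numbers $\lambda$ for which $\lambda-1/\lambda$ is an eigenvalue of $Y_\ell T$.

Let $m=\lfloor(\ell-1)/2\rfloor$. For $1\le j\le m$, the matrix $T$ acts as a scalar $\tau_j$ on the plane spanned by the Fourier vectors of frequencies $\pm j$. We are free to choose each $\tau_j\ge1$. The matrix $Y_\ell$ interchanges these two vectors up to scalars, so it has both eigenvalues $\pm1$ on that plane. Thus $|C|^{-1}YA$ has the eigenvalues

$$\pm s(\tau_j),\qquad\pm1/s(\tau_j),\qquad j=1,\dots,m. \tag{4.1}$$

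THEOREM 5. *For every even $n\ge6$ and $\eta\in(0,1)$ there is a pair (3.1) for which MINRES with $|C|$ $\eta$-stagnates for $n/2-2$ steps. The conclusions of Proposition 4 hold, and $\kappa(A)$ and $\kappa(C)$ are bounded by a fixed polynomial in $n/\eta$.*

*Proof.* Put $h=14/\eta$. Choose $\tau_j$ so that $s(\tau_j)=hj$, and set the remaining eigenvalues of $T$ to 1. Then $\phi\le hn^{3/2}$, and Proposition 4(iii) bounds the condition numbers.

Apply Lemma 2 to $\lambda_0=1/(hm)$ and the $2m\ge n/2-2$ eigenvalues $\pm hj$. The weight at $\lambda_0$ is

$$L_0=\prod_{j=1}^m\bigl(1-(h^2mj)^{-2}\bigr)^{-1}\le(1-2h^{-4})^{-1}\le1+1/h.$$

The weight at $\pm hj$ has modulus

$$\frac{\lambda_0}{|\lambda_0\mp hj|}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac{2}{h^2mj}.$$

Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, we obtain $\Sigma\le1+(1+4\sqrt2)/h\le1+\eta/2$. ∎

REMARK 2. The family contains every MINRES convergence curve of length up to $m$. Take any nonsingular real symmetric system of order at most $m$, scaled so that its eigenvalues have modulus at least 2. By (4.1) we can place these eigenvalues in the spectrum of $|C|^{-1/2}YA|C|^{-1/2}$. We then choose $b$ so that $|C|^{-1/2}Yb$ has the same spectral weights as the given right-hand side. The two MINRES iterations have identical relative residuals in the norms they minimize.

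**5. Extension to all positive definite circulants.** We now choose $T$ so that no SPD circulant helps. The idea is to divide the $n$ frequencies at the median eigenvalue of $\widetilde P$. A frequency of $T$ in the upper half forces a large eigenvalue of the preconditioned matrix, and one in the lower half forces a small eigenvalue. If the eigenvalues of $T$ are widely separated, then so are the forced ones. Locating eigenvalues by comparing orders of magnitude is in the spirit of max-plus approximation [8], but we need estimates that are uniform in $\widetilde P$.

Let $\Omega$ be the set of $n$th roots of unity, let $\Omega_0=\{z:z^\ell=1\}$, and put $\Gamma=4^n$. For $x\in\mathbb C^n$ write

$$\hat x(z)=n^{-1/2}\sum_jx_jz^{j-1},$$

so that $\|x\|_2^2=\sum_\Omega|\hat x|^2$. Vectors in $\mathbb C^\ell$ are padded with zeros. The eigenvalues $p(z)$ of an SPD circulant $P$, and $\tau(z)$ of $T$, are indexed so that

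$$x^*Px=\sum_{z\in\Omega}p(z)|\hat x(z)|^2,\qquad f^*T^{-1}f=\sum_{z\in\Omega_0}\frac2{\tau(z)}|\hat f(z)|^2 .$$

LEMMA 6. *Let $X\subset\Omega$ have $\ell$ elements. For $f,g\in\mathbb C^\ell$ and $x=(f^T,g^T)^T$,*

$$\|f\|_2^2\le\frac\Gamma4\sum_X|\hat f|^2,\qquad\|x\|_2^2\le\Gamma\Bigl(\|f\|_2^2+\sum_X|\hat x|^2\Bigr).$$

*Proof.* For $y\in X$ we have $\prod_{z\in\Omega\setminus\{y\}}|y-z|=n$, and hence $\prod_{z\in X\setminus\{y\}}|y-z|\ge n2^{-\ell}$. So each Lagrange basis polynomial for $X$ has modulus at most $2^{n-1}/n$ on the unit circle.

The matrix that maps the values of $\hat f$ on $X$ to its values on $\Omega\setminus X$ therefore has Frobenius norm at most $2^{n-2}$. The first inequality follows because $1+4^{n-2}\le\Gamma/4$.

Since $\hat x=\hat f+z^\ell\hat g$, applying the first inequality to $g$ gives $\|g\|_2^2\le\frac\Gamma2\bigl(\sum_X|\hat x|^2+\|f\|_2^2\bigr)$. This implies the second. ∎

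Define

$$H_\pm=\begin{bmatrix}T&\pm I\\ \pm I&0\end{bmatrix}.$$

LEMMA 7. *Suppose that $\tau\ge8\Gamma^2$ on $\Omega_0$. Let $P$ be an SPD circulant, and let $\mathcal I\subset\Omega$ be a set of $\ell$ points with $p\le1$ on $\mathcal I$ and $p\ge1$ off $\mathcal I$. Then there are numbers $\theta(z)\ge1$, for $z\in\Omega_0\setminus\mathcal I$, such that*

*(a) $\theta(z')\ge\theta(z)$ whenever $\tau(z')\ge\tau(z)$;*

*(b) each of $P^{-1}H_+$ and $P^{-1}H_-$ has an eigenvalue in $\bigl[\theta(z)\tau(z)/(8\Gamma),\ \Gamma\theta(z)\tau(z)\bigr]$.*

*Proof.* Put $w=1/p$. Let $v=2/\tau$ on $\Omega_0$ and $v=0$ on $\Omega\setminus\Omega_0$. On $\mathbb C^\ell$ consider the positive definite forms

$$\Phi_w(f)=\sum_\Omega w|\hat f|^2,\qquad\Phi_v(f)=\sum_\Omega v|\hat f|^2 ,$$

and let $\alpha_1\le\dots\le\alpha_\ell$ be the eigenvalues of $\Phi_w$ relative to $\Phi_v$. The matrix of $\Phi_w$ is the leading block of $P^{-1}$, and that of $\Phi_v$ is $T^{-1}$. So the $\alpha_j$ are the nonzero eigenvalues of $P^{-1}H_0$, where $H_0=\operatorname{diag}(T,0)$.

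*Step 1: choice of $\theta$.* Fix $z\in\Omega_0\setminus\mathcal I$, and let $\mathcal B=\{y:v(y)>v(z)\}$. This set has at most $\ell-1$ points. Complete it to a set $X$ of $\ell$ points by adding points of $\Omega\setminus\mathcal B$ with the largest values of $w$. The added points can be taken from $\mathcal I$, so that $z\notin X$.

Let $z_*$ be an added point with the smallest value of $w$, and put $\theta=\theta(z)=w(z_*)\ge1$. Equivalently, $\theta$ is the $(\ell+1)$st smallest value of $w$ on $\Omega\setminus\mathcal B$, counted with multiplicity. This value cannot decrease when $\mathcal B$ grows, which proves (a).

*Step 2: an eigenvalue of $P^{-1}H_0$.* Let $\lambda=\theta/v(z)=\theta\tau(z)/2$ and $X_0=X\setminus\{z_*\}$. By construction,

$$\max(w,\lambda v)\ge\theta\ \text{ on }X_0,\qquad\max(w,\lambda v)\le\theta\ \text{ off }X_0,\qquad\lambda v(z)=w(z_*)=\theta .$$

Split $X_0$ into the set $X_v$ on which $\lambda v\ge w$ and its complement $X_w$. Write $d=|X_v|$, so that $|X_w|=\ell-1-d$.

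Suppose that $\hat f$ vanishes on $X_w$. Lemma 6, applied to $X_0\cup\{z\}$, gives $\theta\|f\|_2^2\le\frac\Gamma4\lambda\Phi_v(f)$. Summing separately over $X_0$ and its complement, we find

$$\Phi_w(f)\le\lambda\Phi_v(f)+\theta\|f\|_2^2\le\Gamma\lambda\Phi_v(f).$$

Such $f$ form a space of dimension at least $d+1$, so $\alpha_{d+1}\le\Gamma\lambda$.

Suppose instead that $\hat f$ vanishes on $X_v$. Lemma 6, applied to $X_0\cup\{z_*\}$, gives $\theta\|f\|_2^2\le\frac\Gamma4\Phi_w(f)$. Hence

$$\lambda\Phi_v(f)\le\Phi_w(f)+\theta\|f\|_2^2\le\Gamma\Phi_w(f).$$

Such $f$ form a space of dimension at least $\ell-d$, so $\alpha_{d+1}\ge\lambda/\Gamma$.

Thus $\alpha=\alpha_{d+1}$ lies in $[\lambda/\Gamma,\Gamma\lambda]$. In particular, $\alpha\ge4\Gamma$.

*Step 3: passage to $H_\pm$.* Apply the second inequality of Lemma 6 to $\Omega\setminus\mathcal I$, where $p\ge1$. Since $\tau\ge2\Gamma$, it gives

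$$|x^*(H_\pm-H_0)x|\le\|x\|_2^2\le\tfrac12x^*H_0x+\Gamma x^*Px .$$

Therefore $\frac12H_0-\Gamma P\preceq H_\pm\preceq\frac32H_0+\Gamma P$. By monotonicity of eigenvalues, $P^{-1}H_\pm$ has an eigenvalue in

$$[\alpha/2-\Gamma,\ 3\alpha/2+\Gamma]\subset[\alpha/4,\ 2\alpha]\subset[\lambda/(4\Gamma),\ 2\Gamma\lambda].$$

This is (b). ∎

THEOREM 8. *For every even $n\ge6$ and $\eta\in(0,1)$ there are a nonsingular real Toeplitz matrix $A$ and a nonsingular real circulant $C$ of order $n$ with the following properties.*

*(i) For every right-hand side, GMRES with $C$ terminates in at most two steps, and LSQR with $C$ reaches tolerance $\eta$ in four steps, as in Proposition 4(ii).*

*(ii) For every SPD circulant $P$, MINRES with $P$ $\eta$-stagnates for $\lfloor n/4\rfloor$ steps.*

*(iii) $\log\kappa(A)=O(n^2+n\log(1/\eta))$.*

*Proof.* Put $k=\lfloor n/4\rfloor$, $\gamma=16/\eta^2$ and $\Lambda=8\Gamma^2\gamma$. With $z_j=e^{2\pi ij/\ell}$, define $T$ by

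$$\tau(z_j)=\tau(\bar z_j)=\Lambda^{j+1},\qquad j=0,\dots,k.$$

Take $A$ and $C$ from (3.1). Since $\phi\le\sqrt n\,\Lambda^{k+1}$, Proposition 4 gives (i) and (iii).

Let $P$ be any SPD circulant, and let $\widetilde P$ be as in (3.2). Scaling $P$ does not change the set of vectors (2.1). We may therefore assume that the eigenvalues of $\widetilde P$ are at most 1 on some set $\mathcal I$ of $\ell$ frequencies, and at least 1 elsewhere.

Let $J=Z^\ell$, so that $J(I+W)=H_+$. Both $J$ and $Y$ are orthogonal and commute with $\widetilde P^{-1/2}$. Hence the symmetric matrices

$$\widetilde P^{-1/2}Y(I+W)\widetilde P^{-1/2}\qquad\text{and}\qquad\widetilde P^{-1/2}H_+\widetilde P^{-1/2}$$

have the same singular values. By (3.2), the eigenvalues of $P^{-1}YA$ and of $\widetilde P^{-1}H_+$ have the same moduli.

First apply Lemma 7 to $\widetilde P$ and $\mathcal I$. Each $z_j\notin\mathcal I$ gives an eigenvalue of $\widetilde P^{-1}H_+$ that is at least $\Lambda/(8\Gamma)\ge\gamma$. By (a) and (b), any two of these differ by a factor of at least $\Lambda/(8\Gamma^2)=\gamma$.

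Next observe that

$$H_+^{-1}=\begin{bmatrix}0&I\\ I&-T\end{bmatrix},\qquad H_-=-JH_+^{-1}J.$$

So the eigenvalues of $\widetilde PH_-$ are the negative reciprocals of those of $\widetilde P^{-1}H_+$. Apply Lemma 7 to $\widetilde P^{-1}$ and $\Omega\setminus\mathcal I$. Each $z_j\in\mathcal I$ now gives an eigenvalue of $\widetilde P^{-1}H_+$ of modulus at most $1/\gamma$. Again, any two of these moduli differ by a factor of at least $\gamma$.

Every $z_j$ falls under one of the two cases. Thus $P^{-1}YA$ has eigenvalues $\lambda_0,\dots,\lambda_k$ with $|\lambda_{j+1}|\ge\gamma|\lambda_j|$. Their weights in Lemma 2 satisfy

$$|L_j|\le\gamma^{-j}\prod_{d\ge1}(1-\gamma^{-d})^{-2}.$$

Since $\prod_{d\ge1}(1-\gamma^{-d})\ge1-1/(\gamma-1)\ge1-\gamma^{-1/2}$, we obtain $\Sigma\le(1-\gamma^{-1/2})^{-2}$. Hence $\Sigma^{-2}\ge(1-\eta/4)^4\ge1-\eta$, which proves (ii). ∎

**6. The Strang preconditioner.** The circulant in (3.1) is ill conditioned and was designed for its matrix. Stagnation with $|C|$ needs neither feature. It also occurs for a well-conditioned Strang preconditioner [21], the circulant that copies the diagonals of $A$ with $|i-j|\le n/2$. (The two diagonals with $|i-j|=n/2$ agree in our example.)

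THEOREM 9. *Let $k\ge1$ and $\eta\in(0,1)$, and let $n\ge12k+6$ be divisible by 6. There is a nonsingular real Toeplitz matrix $A$ of order $n$, with $\log\kappa(A)=O(k+\log(1/\eta))$, whose Strang preconditioner $C$ has the following properties.*

*(i) $\kappa(C)<3$.*

*(ii) For every right-hand side, GMRES with $C$ terminates in at most two steps, and LSQR with $C$ in at most three.*

*(iii) MINRES with $|C|$ $\eta$-stagnates for $k$ steps.*

*Proof.* The trigonometric polynomials

$$\psi_0(\omega)=16+4\cos\omega,\qquad\psi_\pm(\omega)=32-\cos\omega\pm3\sin\omega$$

take values in $[12,36)$ and satisfy

$$\psi_0+\psi_++\psi_-=80+2\cos\omega,\qquad\psi_0^2+\psi_+^2+\psi_-^2=2322 .$$

Let $G$ be the circulant whose eigenvalue $g_j$ at frequency $\omega_j=2\pi j/n$ is the value there of

$$3\psi_0,\quad3\psi_+,\quad-3\psi_-,\quad-3\psi_0,\quad-3\psi_+,\quad3\psi_-$$

for $j\equiv0,1,\dots,5\pmod6$, respectively. Since $g_{-j}=g_j$, the matrix $G$ is real and symmetric. Moreover $\kappa(G)<3$.

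In this section let $\ell=2k-1$, and let $V$ consist of the first $\ell$ columns of $I_n$. Each residue class of frequencies is an equispaced grid of $n/6$ points. Averaging over such a grid gives the exact mean of any trigonometric polynomial of degree at most $\ell+1$, because $\ell+1<n/6$. From $G_{ab}=n^{-1}\sum_jg_je^{i(a-b)\omega_j}$, and the same formula for $G^2$ and $|G|$, we obtain

$$V^TGV=0,\qquad V^TG^2V=6966\,I,\qquad V^T|G|V=B:=\operatorname{tridiag}(1,80,1). \tag{6.1}$$

With $t=26^k/\eta$, put

$$C=Z^{-\ell}G^{-1},\qquad A=C+tZ^{-\ell}VV^T.$$

The second term adds $t$ to each entry of the $(n-\ell)$th subdiagonal. So $A$ is Toeplitz, $C$ is its Strang preconditioner, and (i) holds.

We have $C^{-1}A=I+R$ with $R=tGVV^T$. By (6.1), $R^2=0$ and every nonzero singular value of $R$ equals $t\sqrt{6966}$. By Lemma 1, $C^{-1}A$ has only three distinct singular values, and (ii) follows. Also $\kappa(A)\le3(85t)^2$.

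For (iii), note that $|C|^{-1}=|G|$. The matrix $YZ^{-\ell}$ is an involution that commutes with symmetric circulants, and $YZ^{-\ell}V=VY_\ell$. Thus $|C|^{-1}YA$ is similar to

$$N=|G|^{1/2}YA|G|^{1/2}=\Theta+tUY_\ell U^T,\qquad\Theta=YZ^{-\ell}\operatorname{sgn}(G),\quad U=|G|^{1/2}V.$$

Here $\Theta^2=I$, and (6.1) gives $U^TU=B$ and $U^T\Theta U=V^TGVY_\ell=0$.

The matrix $B$ has $k$ eigenvectors $f_j$ with $Y_\ell f_j=f_j$. Their eigenvalues are $\beta_j=80+2\xi_j$, where $\xi_j=\cos((2j-1)\pi/(2k))$. For $u=Uf_j$, the vectors $u$ and $\Theta u$ are orthogonal, and

$$Nu=t\beta_ju+\Theta u,\qquad N\Theta u=u .$$

So $\lambda_j=s(t\beta_j)$ and $-1/\lambda_j$ are eigenvalues of $N$.

Apply Lemma 2 to $\lambda_1,\dots,\lambda_k$ and $\lambda_0=-1/\lambda_1$. For $i,j\ge1$ we have $t\le\lambda_j\le83t$ and $|\lambda_i-\lambda_j|\ge t|\xi_i-\xi_j|$. The $\xi_j$ are the zeros of the Chebyshev polynomial of degree $k$, so $\prod_{i\ne j}|\xi_i-\xi_j|\ge k2^{1-k}$. It follows that

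$$|L_0|\le1,\qquad|L_j|\le\frac{166^{k-1}}{kt^2}\quad(j\ge1).$$

Hence $\Sigma\le1+\sqrt k\,13^{k-1}/t\le1+\eta/2$. ∎

REMARK 3. For fixed $\eta$, Theorem 9 gives stagnation for a number of steps proportional to $\log\kappa(A)$. This order is the largest possible for examples of its type. Suppose that $\kappa(C)\le3$ and $C^{-1}A=I+R$, where $R^2=0$ and all nonzero singular values of $R$ are equal.

The moduli of the eigenvalues of $|C|^{-1}YA$ are the singular values of $I+R'$, where $R'=|C|^{1/2}R|C|^{-1/2}$. The nonzero singular values of $R'$ differ by a factor of at most 3. By Lemma 1, the squared eigenvalues therefore lie in

$$[1/(9\sigma^2),\,1/\sigma^2]\cup\{1\}\cup[\sigma^2,\,9\sigma^2]$$

for some $\sigma$ with $1\le\sigma^2\le3\kappa(A)$. The polynomial $(1-x)(1-\sigma^2x)^6(1-x/(9\sigma^2))^d$ has modulus at most $(8/9)^6<\frac12$ on the first interval, and at most $9^7\sigma^{26}(8/9)^d$ on the last. So MINRES halves the norm it minimizes within $O(1+\log\kappa(A))$ steps.

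**7. Conclusions.** A circulant can make GMRES and LSQR reach a prescribed tolerance in a bounded number of steps while MINRES on the reordered system needs a number proportional to $n$. Since MINRES terminates within $n$ steps, no gap of larger order is possible. For the absolute value preconditioner the gap occurs with polynomially conditioned matrices. It also occurs with a well-conditioned Strang circulant, if $A$ may be exponentially ill conditioned. In Theorem 8 it persists for every SPD circulant, so no rule for turning $C$ into such a circulant can be guaranteed to preserve fast convergence.

The condition number in Theorem 8 puts that example beyond standard floating point arithmetic, and we have not attempted numerical experiments. We do not know whether a gap of polynomial size against all SPD circulants can occur for polynomially conditioned matrices. Our lower bound also does not cover noncirculant preconditioners such as those in [17].
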